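# Polynomial-Delay Enumeration of Distinct Greedy Decision Trees under Monotone, Reproducible Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ruggieri (2019) showed how to list the distinct trees that a greedy learner builds from the subsets of $N$ features, but did not bound the work in terms of their number $M$. We give such a bound. Our assumptions are greedy univariate splits with fixed tie-breaking, a monotone stopping criterion, and reproducibility: retraining on the features that a tree uses returns the same tree. The earlier proof needs reproducibility as well. If every tree uses at most $K$ features, our procedure builds at most $8K+2$ trees between consecutive outputs, and it stores one tree instead of up to $N$. Its total of $O(KM)$ builds is worst-case optimal among deterministic procedures that observe the stopping criterion only through builds. For fully grown trees with single-class subtrees merged, we exhibit datasets on which it needs $O(N)$ builds, while the earlier procedure needs $2^{(N-1)/2}$. We also relax reproducibility, and we obtain exactly $M$ builds for stopping criteria that examine features one at a time.

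**Keywords:** Feature Selection, Decision Trees, Polynomial Delay, Reverse Search

## 1. Introduction

Many feature subsets lead a greedy decision tree learner to the same tree. A complete search for the best subset should therefore have a cost governed by the number $M$ of distinct trees, rather than by the number $2^N$ of subsets.

The main theorem of Ruggieri (2019), henceforth R19, is a step in this direction. By its Theorem 7, the procedure **DTdistinct** outputs every distinct tree once. The procedure keeps up to $N$ trees in memory, and it may build duplicates that it then discards. The number of duplicates was small in experiments, but it was not bounded. We measure cost in *builds*, i.e., runs of the learner. The *delay* is the largest cost before the first output, between two outputs, or after the last one.

*Our first contribution* is a procedure **DTreverse** with a delay of at most $8K+2$ builds, where $K$ is the largest number of features used by a tree (Theorem 9). It keeps one tree in memory. It requires the two assumptions of R19, namely greedy splits and monotone stopping, with ties broken by a fixed rule. It also requires the conclusion of Lemma 6 of R19, which we call reproducibility. We list this separately because it does not follow from the other two assumptions, and **DTdistinct** can miss trees without it.

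*Our second contribution* covers learners that satisfy only the first two assumptions. If every tree can be rebuilt from its own features and at most $c$ others, the delay is $N^{O(c+1)}$ builds (Theorem 10). If the stopping criterion examines features one at a time, exactly $M$ builds suffice (Theorem 11).

*Our third contribution* consists of lower bounds. Under the three assumptions, **DTdistinct** can make $2^{(N-1)/2}$ builds for $N$ distinct trees, and no order of visit makes it polynomial in $N$ and $M$ (Theorem 12). For deterministic procedures that observe stopping only through builds, our total of $O(KM)$ is optimal in the worst case, and the exponential dependence on $c$ is necessary (Theorem 14).

Section 2 reviews earlier work, and Section 3 sets up the model. The enumeration procedures are in Section 4. Sections 5 and 6 contain the lower bounds, and Section 7 applies the results to feature selection. The paper is theoretical and reports no experiments.

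## 2. Related Work

Caruana and Freitag (1994) avoid rebuilding a tree when only unused features are removed. Ruggieri (2017, 2019) turns this observation into an exact enumeration, by recursively partitioning the lattice of subsets. Similar partitions, in the style of Lawler (1972), enumerate Lasso solutions (Hara and Maehara, 2017) and support vector machines (Kanamori et al., 2019). Kanamori et al. assume an analogue of reproducibility, and they point out that duplicates obstruct an output-sensitive analysis. Rashomon set algorithms (Xin et al., 2022; Heile et al., 2026) address a different problem: they list accurate trees, whether or not a greedy learner can produce them.

We use reverse search (Avis and Fukuda, 1996), together with the alternating output technique of Uno (2003). Lemma 7 is analogous to the result of Matoušek (1995) that the bases of a nondegenerate LP-type problem are connected by removals of single constraints. That argument relies on each solution having a largest set that produces it. A tree, instead, can be produced by exponentially many maximal sets, and Lemma 8 deals with this case. Theorem 11 uses backtracking with a feasibility test (Read and Tarjan, 1975). The lower bounds on builds in Section 6 adapt the classical adversary argument for identifying monotone Boolean functions.

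## 3. Greedy Trees over Feature Subsets

### 3.1. Assumptions

Fix a training set with features $F=\{1,\dots,N\}$. Let $DT(V)$ be the finite tree built from $V\subseteq F$, and let $\mathit{features}(T)$ be the set of split attributes of $T$. A node $C$ is identified with its path from the root, which determines its training cases. The test and children of a decision node depend only on $C$ and its split attribute. The label of a leaf depends only on $C$. A node is a leaf of $DT(V)$ exactly when it is reached and $\mathit{stop}(V,C)$ holds. We write $V+a$ and $V-a$ for $V\cup\{a\}$ and $V\setminus\{a\}$.

**Assumption 1 (greedy splits)** *Each node $C$ has a strict total order $\succ_C$ on $F$, independent of $V$. If $C$ is split, its split attribute is the $\succ_C$-largest element of $V$.*

The order is that of the quality measure, with a fixed rule for ties.

**Assumption 2 (monotone stopping)** *$\mathit{stop}(\emptyset,C)$ holds, and $\mathit{stop}(V,C)$ implies $\mathit{stop}(V',C)$ for all $V'\subseteq V$.*

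**Assumption 3 (reproducibility)** *$DT(\mathit{features}(T))=T$ for every $T=DT(V)$.*

Fix disjoint sets $R,S\subseteq F$. The features in $R$ are always available, and those in $S$ are optional. The full problem is the case $R=\emptyset$, $S=F$. Define
$$t(V)=DT(R\cup V),\qquad \mathcal T=\{t(V)\mid V\subseteq S\},\qquad u(T)=\mathit{features}(T)\cap S .$$
Let $M=|\mathcal T|$ and $K=\max_{T\in\mathcal T}|u(T)|$.

A feature $a$ *beats* a decision node $C$ with split attribute $b$ if $a\succ_C b$. We set
$$\mathit{top}(T)=\{a\in S\mid a\text{ beats no decision node of }T\}.$$
This set is computed by a *scan* of $T$, which evaluates the quality of each feature at each decision node. A scan thus costs one split search over all features per decision node. We say that $T'$ *extends* $T$ if every decision node of $T$ is a decision node of $T'$ with the same split attribute.

**Lemma 4** *Let Assumptions 1 and 2 hold, let $T=t(V)$, and let $V\subseteq V'\subseteq S$.*

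*(a) $u(T)\subseteq V\subseteq \mathit{top}(T)$.*

*(b) Let $P$ be a set of decision nodes of $T$, closed under ancestors, none of which is beaten by a feature of $V'$. Then they are decision nodes of $t(V')$, with the same split attributes. In particular, $t(V')$ extends $T$ if $V'\subseteq \mathit{top}(T)$.*

*(c) If $V'\subseteq V''\subseteq S$ and $t(V'')=T$, then $t(V')=T$.*

*(d) If Assumption 3 also holds, then $t(u(T))=T$. Hence a tree of $\mathcal T$ is determined by $u(T)$.*

**Proof** Part (a) follows from Assumption 1.

For (b), proceed downwards from the root. A node of $P$ is reached in $t(V')$ because its ancestors are unchanged. It does not stop, by Assumption 2. Its split attribute in $T$ is still the largest available one.

For (c), part (a) gives $V''\subseteq \mathit{top}(T)$, so $t(V')$ extends $T$ by (b). Each leaf of $T$ stops for $R\cup V''$, and therefore for $R\cup V'$.

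For (d), apply (c) for the full problem to the sets $\mathit{features}(T)\subseteq R\cup u(T)\subseteq R\cup V$. ■

By (c), under the first two assumptions, Assumption 3 is equivalent to the conclusion of Lemma 6 of R19: removing any unused features leaves the tree unchanged. It holds for bounds on node size, depth and purity. We next give a natural example in which stopping depends on the features jointly.

### 3.2. Reduced Trees

Suppose that there are no missing values. Label each set of cases by its majority class, breaking ties by a fixed order of the classes. Rank last the features that are constant on a node, and let a split on any other feature produce at least two children, all nonempty.

The *fully grown tree* splits each node until it is pure or all available features are constant on it. The *reduced tree* is obtained by replacing each maximal subtree whose leaves share one label with a single leaf. This does not change predictions.

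**Lemma 5** *For every quality measure with fixed tie-breaking, reduced trees satisfy Assumptions 1–3.*

**Proof** The *$V$-cells* of a node are the classes of its cases that agree on all features in $V$. A disjoint union of sets with the same majority label has that label too.

Every node of the fully grown tree is a union of $V$-cells of the root. Every leaf is pure or is a single cell, so it has the same label as each of its cells. Hence the reduced tree is $DT(V)$ for the criterion
$$\mathit{stop}(V,C)\iff\text{all $V$-cells of $C$ have the same label}.$$
Assumption 1 is immediate. For $V'\subseteq V$, each $V'$-cell is a union of $V$-cells, which gives Assumption 2.

Let $T=DT(V)$ and $U=\mathit{features}(T)$. The leaves of $T$ stop for $U$, and their $U$-cells carry the label of the leaf. A decision node $C$ of $T$ has two differently labelled leaves below it. Both are unions of $U$-cells of $C$, since $T$ tests only features in $U$. So $C$ does not stop for $U$, and its split attribute is unchanged. Thus $DT(U)=T$. ■

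## 4. Generating Distinct Decision Trees with Polynomial Delay

### 4.1. A Parent for Every Tree

We arrange $\mathcal T$ in a search tree with root $t(S)$. Every other member receives a *parent* and a *pivot* feature, from which it can be recovered with one build. There are two cases.

**Definition 6** *A tree $T\in\mathcal T$ is* saturated *if $t(\mathit{top}(T))=T$.*

The root is saturated, and it is the only saturated tree with $\mathit{top}(T)=S$.

Let $T$ be any other saturated tree, with decision nodes $C_1,C_2,\dots$ in preorder. For $b\in S\setminus \mathit{top}(T)$, let $i(b)$ be the least $i$ such that $b$ beats $C_i$. Among the features attaining the largest value $i$ of $i(b)$, let $\mathit{last}(T)$ be the $\succ_{C_i}$-smallest. The scan of $T$ computes this feature too. The pivot of $T$ is $a=\mathit{last}(T)$, and its parent is $T'=t(\mathit{top}(T)+a)$.

**Lemma 7** *Under Assumptions 1 and 2, the parent $T'$ of a saturated tree $T$ with pivot $a$ is saturated, and*
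$$\mathit{top}(T')=\mathit{top}(T)+a,\qquad a\in u(T'),\qquad T=t(\mathit{top}(T')-a).$$

**Proof** Put $V=\mathit{top}(T)$ and $i=i(a)$, so that $T=t(V)$. No feature of $V+a$ beats any of $C_1,\dots,C_{i-1}$. By Lemma 4(b), these nodes keep their splits in $T'$. Hence $C_i$ is reached in $T'$. It does not stop, by Assumption 2, and it splits on $a$.

Let $b\in S\setminus(V+a)$. If $i(b)<i$, then $b$ beats the unchanged node $C_{i(b)}$. Otherwise $i(b)=i$ and $b\succ_{C_i}a$, so $b$ beats $C_i$ in $T'$. Therefore $\mathit{top}(T')\subseteq V+a$, and Lemma 4(a) gives equality. The remaining claims follow. ■

Now let $T$ be unsaturated. For $0\le j\le N$, define
$$Z_j(T)=u(T)\cup\{b\in \mathit{top}(T)\mid b\le j\}.$$
Under Assumption 3 we have $t(Z_0(T))=T$, whereas $t(Z_N(T))\ne T$. By Lemma 4(c), the indices $j$ with $t(Z_j(T))=T$ form an initial segment. So there is exactly one $a$ with
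$$t(Z_{a-1}(T))=T\ne t(Z_a(T)).\tag{1}$$
This $a$ is the pivot of $T$, and the parent is $T'=t(Z_a(T))$.

**Lemma 8** *Under Assumptions 1–3, the parent $T'$ of an unsaturated tree $T$ with pivot $a$ satisfies*
$$u(T)\subseteq u(T')-a,\qquad a\in u(T'),\qquad T=t(u(T')-a).$$

**Proof** By (1), $a\notin Z_{a-1}(T)$ and $Z_a(T)=Z_{a-1}(T)+a$. Since $Z_a(T)\subseteq \mathit{top}(T)$, the tree $T'$ extends $T$. Consequently
$$u(T)\subseteq u(T')-a\subseteq Z_{a-1}(T).$$
Both outer sets produce $T$, so the middle one does too, by Lemma 4(c). Finally, $t(u(T'))=T'\neq T$ forces $a\in u(T')$. ■

Parent steps from unsaturated trees strictly enlarge $u$. They reach a saturated tree $T^*$ in at most $|u(T^*)|\le|\mathit{top}(T^*)|$ steps. Another $|S|-|\mathit{top}(T^*)|$ steps reach the root. The parent relation is therefore a spanning tree of $\mathcal T$, of depth at most $N$.

### 4.2. The Enumeration Procedure

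**DTreverse**$(R,S)$ is the call **visit**$(u(t(S)),S,0)$ of Algorithm 1. A call represents a tree $T'$ by $U=u(T')$. Its second argument is $\mathit{top}(T')$ if $T'$ is saturated, and *nil* otherwise. The third is the depth in the search tree.

**Algorithm 1** visit$(U,V,d)$

```
1: if d is even then output t(U)
2: for a ∈ U do
3:    if V ≠ nil then
4:       T ← t(V − a)
5:       if top(T) = V − a and last(T) = a then
            visit(u(T), V − a, d + 1)
6:    T ← t(U − a);  W ← u(T);  Z ← Z_{a−1}(T)
7:    if a ∈ top(T) and u(t(Z)) = W and u(t(Z + a)) = U then
         visit(W, nil, d + 1)
8: end for
9: if d is odd then output t(U)
```

**Theorem 9** *Under Assumptions 1–3, **DTreverse**$(R,S)$ outputs each tree of $\mathcal T$ exactly once. It makes at most*
$$1+\sum_{T\in\mathcal T}\bigl(4|u(T)|+1\bigr)\ \le\ 1+(4K+1)M$$
*builds, with a delay of at most $8K+2$ builds and at most one scan per build. Besides the workspace of a build or scan, it stores one tree and $O(N^2)$ bits.*

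**Proof** We first show that a call representing $T'$ makes exactly one recursive call, with the correct arguments, for each child of $T'$, and no other recursive call.

Suppose that the test at line 5 succeeds. Then $T$ is saturated, its pivot is $a$, and its parent is $t(V)=T'$. Conversely, by Lemma 7, a saturated child with pivot $a$ is built at line 4 in iteration $a$, and it passes the test.

Suppose that the test at line 7 succeeds. Since $a\in \mathit{top}(T)$, we have $Z+a=Z_a(T)$. By Lemma 4(d), $t(Z)=T$ and $t(Z+a)=T'$. These trees differ because $a\in U\setminus W$. By Lemma 4(c), $T$ is then unsaturated. By (1), its pivot is $a$ and its parent is $T'$. Conversely, by Lemma 8, an unsaturated child with pivot $a$ is built at line 6 in iteration $a$, and it passes the test.

Pivots are unique, so the calls traverse the spanning tree of Section 4.1. Each call outputs its own tree once. It makes at most four builds per iteration and one for the output, which gives the total.

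For the delay, call the start or the end of a call an *event*. Two consecutive events are one of the following:

- the starts of a parent and its child;
- the ends of a child and its parent;
- the start and the end of the same call;
- the end of a call and the start of its sibling.

In each case, lines 1 and 9 attach an output to exactly one of the two. Between consecutive events only the loop of one call runs, at a cost of at most $4K$ builds. Consecutive outputs are thus at most $8K+1$ builds apart. The first output takes two builds, and at most $4K$ follow the last one.

Finally, there are at most $N+1$ nested calls, each holding a constant number of feature sets. A tree can be discarded as soon as $u$, $\mathit{top}$ and $\mathit{last}$ have been read from it. ■

When builds and scans take polynomial time, the procedure therefore runs with polynomial delay in the usual sense. For $R\neq\emptyset$ it lists all of $\mathcal T$, whereas **DTdistinct** outputs only trees that use every feature of $R$.

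### 4.3. Relaxing Reproducibility

The *slack* of an instance is the least $c$ such that every $T\in\mathcal T$ equals $t(u(T)\cup W)$ for some $W\subseteq S$ with $|W|\le c$. Every instance has slack at most $N$, and Assumption 3 implies slack zero.

**Theorem 10** *Let Assumptions 1 and 2 hold, and let an upper bound $c$ on the slack be given. Put $B=\sum_{i=0}^{c}\binom Ni$. Then $\mathcal T$ can be enumerated without repetition, with a delay of $O(NB^2)$ builds and scans, storing a constant number of trees.*

**Proof** Fix an order of the subsets of $S$ of size at most $c$. Let $w(T)$ be the first $W$ with $t(u(T)\cup W)=T$. It is found with at most $B$ builds.

Keep the parents of saturated trees, since Lemma 7 does not use Assumption 3. In the definition of $Z_j(T)$, replace $u(T)$ by $u(T)\cup w(T)$, which lies in $\mathit{top}(T)$ by Lemma 4(a). For unsaturated $T$, condition (1) again defines a unique pivot $a$ and a parent $T'$. The parent extends $T$ and differs from it, so it has more decision nodes. As $\mathcal T$ is finite, parent steps reach a saturated tree, and then the root. Moreover,
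$$u(T)\cup w(T)\subseteq (u(T')\cup w(T))-a\subseteq Z_{a-1}(T),$$
so the middle set produces $T$, by Lemma 4(c).

The saturated children of $T'$ are found as before. For the others, try each of the at most $NB$ pairs $(a,W)$. Build $T=t((u(T')\cup W)-a)$, and accept it if
$$w(T)=W,\qquad t(Z_{a-1}(T))=T,\qquad t(Z_a(T))=T'\ne T.$$
Exactly the unsaturated children are accepted, each for one pair. A trial costs $O(B)$ builds.

No stack is needed. On leaving $T$, we recompute its parent, its pivot and $w(T)$ with $O(B+N)$ builds, and resume the loop of the parent from that point. One bit records the parity of the depth. Alternating outputs as in Theorem 9 gives the delay. ■

### 4.4. One Build per Tree

A stopping criterion is *featurewise* if each node has a set $P(C)\subseteq F$ such that $\mathit{stop}(V,C)$ holds exactly when $V\cap P(C)=\emptyset$. The set $P(C)$ is found by evaluating the criterion on single features.

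Bounds on size, depth and purity are featurewise. So is stopping when every available feature has low Information Gain, whatever measure selects the split. This last criterion can violate Assumption 3, because the feature that permits a split need not be the one selected.

**Theorem 11** *Under Assumption 1 and a featurewise criterion, $\mathcal T$ can be enumerated with exactly $M$ builds. The next subset to build is computed from the current tree alone, in polynomial time given the orders $\succ_C$ and the sets $P(C)$ at its nodes.*

**Proof** View the construction of $t(V)$, in preorder, as a sequence of questions "does $R\cup V$ meet $Q$?". At a node $C$, first ask about $Q=P(C)$. If the answer is yes, ask about single features in decreasing order until the first yes.

Each question is determined by the earlier answers, and the complete answer strings correspond bijectively to the trees. Order these strings lexicographically, with yes before no. If $V\subseteq V'$, the string of $V'$ is not later than that of $V$, because $V'$ answers yes at the first difference. In particular, $t(S)$ comes first.

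Let $Q_1,Q_2,\dots$ be the questions of the current tree. For an index $i$ answered yes, let $Y_i$ be the union of $Q_i$ and all earlier $Q_j$ answered no. A set $V$ repeats the first $i-1$ answers and changes the $i$-th exactly when $R\cup V$ avoids $Y_i$ and meets every earlier $Q_j$ answered yes.

If any set has this property, then $S\setminus Y_i$ has it and contains all the others, so its string is the first among theirs. The successor of the current tree is therefore $t(S\setminus Y_i)$, for the largest $i$ at which $S\setminus Y_i$ has the property. If there is no such $i$, the current tree is the last. ■

## 5. On the Overhead of DTdistinct

We recall **DTdistinct**$(R,S)$. It builds $T=DT(R\cup S)$ and outputs it if $R\subseteq \mathit{features}(T)$. It then orders $S\cap \mathit{features}(T)$ as $r_1,\dots,r_k$. For each $i$ it makes a recursive call in which $r_i$ is deleted and $r_{i+1},\dots,r_k$ are moved from $S$ to $R$.

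The *frontier order* of R19 is chosen backwards from $r_k$. A frontier node is a decision node that is the first on its path to split on a feature neither in $R$ nor already chosen. The next feature chosen is one whose frontier nodes have, in their subtrees, the largest number of distinct such features.

**Theorem 12** *Consider reduced trees with Information Gain or the Gini index, and multiway splits on discrete features. For every $n\ge1$ there are two-class training sets with $O(N)$ cases, and fixed tie-breaking rules, such that:*

*(a) $N=M=2n+1$, and **DTdistinct**$(\emptyset,F)$ with the frontier order makes at least $2^{(N-1)/2}$ builds, while **DTreverse** makes at most $13N+1$;*

*(b) $M=2^n$ and $N=nM+1$, and **DTdistinct**$(\emptyset,F)$ makes at least $M^{\log_2M}$ builds, however the order is chosen in each call.*

**Proof** Both training sets come from one construction. Let $H_1,\dots,H_s$ be nonempty lists of nonempty sets of binary features, with $q$ sets in total. Add a discrete feature $g$ with values $0,\dots,s$. The cases are:

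- for each $j\ge1$, one positive case with $g=j$ and all binary features zero;
- for each $E$ in $H_j$, one negative case with $g=j$ and ones exactly on $E$;
- $q+1$ negative cases with $g=0$ and all binary features zero.

Majority ties go to the negative class.

Let $I(x,y)$ be $x+y$ times the impurity of $x$ positive and $y$ negative cases. For both measures, $I$ is superadditive, and it is strictly increasing in $y$ when $x>0$. At the root, splitting on $g$ leaves a total impurity of at most $I(s,q)$. Splitting on a binary feature leaves at least $I(s,q+1)$. So $g$ ranks first.

If $g\notin V$, all cells are negative, since $q+1>s$. If $g\in V$, branch $j$ contains a positive cell exactly when $V$ meets every set in $H_j$. Call the branch *active* in this case. Inactive branches are leaves. Without $g$, or without an active branch, the whole tree is a leaf.

(a) Use binary features $a_1,\dots,a_n,b_1,\dots,b_n$, with ties among the $a_j$ going to the lower index. Put $A_j=\{a_1,\dots,a_{j-1}\}$ and
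$$H_j=(A_j+a_j,\ A_j+b_j,\ A_j+b_j)\quad(1\le j\le n),\qquad H_{n+1}=(A_{n+1}).$$
If $V$ contains no $a_j$, the tree is a leaf. Otherwise let $i$ be least with $a_i\in V$, and suppose $g\in V$.

Branches $j<i$ are inactive. Each branch $j>i$ is split into pure children by $a_i$. Branch $i$ is active exactly when $b_i\in V$, and it then tests $b_i$ followed by $a_i$, since $I(1,1)<I(1,2)$. Thus $M=2n+1$ and $K=3$, and Theorem 9 gives the upper bound.

Say that a call has *level $i$* if $R\cup S$ contains $g$ and avoids $A_i$, and $S$ contains $a_l,b_l$ for all $l\ge i$. The initial call has level 1. At level $i\le n$, the tree uses $g,b_i,a_i$. The frontier order is $a_i,b_i$, followed by $g$ if $g\in S$, because the subtree of $b_i$ uses two features and those of $a_i$ use one.

The child call deleting $a_i$ has level $i+1$. The child call deleting $b_i$ keeps $a_i$ optional, and its tree uses $a_i$ in branch $n+1$. Its own child deleting $a_i$ therefore has level $i+1$ as well. By induction, at least $2^n$ calls are made.

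(b) Use $n$ disjoint blocks of $2^n$ binary features, and let $H_j$ list the singletons of block $j$. When $g\in V$, the tree is determined by the set of blocks contained in $V$, and different sets of blocks give different trees. Hence $M=2^n$.

Obtain $Z$ from $F$ by deleting one feature from each block. There are $2^{n^2}$ such sets. Each produces the single leaf, while none of its proper supersets does.

Starting from the initial call, maintain $R\subseteq Z\subseteq R\cup S$ by following the child for the largest $i$ with $r_i\notin Z$. When no such $i$ exists, $Z$ contains every feature of $DT(R\cup S)$. Then $DT(R\cup S)=DT(Z)$ by Lemma 4(c,d), and so $R\cup S=Z$. Every one of the sets $Z$ is therefore built. ■

**Remark 13** These gaps require a criterion that depends on the available features. Suppose instead that Assumption 1 holds and that $\mathit{stop}(V,C)$ is the same for all nonempty $V$. Then **DTdistinct**$(\emptyset,F)$ with the frontier order builds no duplicates, in line with the near-zero overhead measured in R19. Indeed, in every call, each feature of $R$ labels a node whose ancestors all split on features of $R$. Moving a frontier feature to $R$ preserves this property, and so does deleting a feature outside $R$. Thus every tree built is output, and the outputs are distinct by Theorem 7 of R19.

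## 6. Limits of Enumeration

A procedure is *build-based* if it knows the training set and the orders $\succ_C$, but learns about the stopping criterion only from the trees it builds. The procedures of Theorems 9 and 10 are build-based, and so is **DTdistinct**.

**Theorem 14** *Consider the full problem $R=\emptyset$, $S=F$.*

*(a) Let $p\ge0$ and $q\ge\max(p,2)$. There is an instance satisfying Assumptions 1–3, with $K=N=p+q$ and $M=2^{p+1}$, on which every deterministic build-based procedure that is correct under these assumptions makes at least $KM/4$ builds.*

*(b) Let $1\le c\le N-2$. Every deterministic build-based procedure that is correct under Assumptions 1 and 2 for slack at most $c$ makes at least $\binom{N-2}{c}$ builds on one such instance with $M=3$.*

*(c) There is a polynomial-time learner satisfying Assumptions 1 and 3 whose distinct trees cannot be listed in time polynomial in the input size and $M$, unless $\mathrm P=\mathrm{NP}$.*

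**Proof** (a) Let $F=X\cup Y$, with $|X|=p$ and $|Y|=q$. The cases are the zero vector and the $N$ unit vectors. Nonconstant features rank first, in a fixed order that places $X$ before $Y$. A node $C$ is split under $V$ exactly when one of the following holds:

- $V\cap X$ contains a feature that is nonconstant on $C$;
- $V\cap Y$ contains such a feature, and either $Y\subseteq V$ or a feature of $Y$ has been tested above $C$.

The tree is a chain testing $V\cap X$, followed by all of $Y$ if $Y\subseteq V$. The three assumptions hold, and $M=2^{p+1}$.

Fix $A\subseteq X$ and $y\in Y$. Consider the node reached by testing exactly $A$, in order, and following the value zero. Modify the criterion so that this node is also split whenever $Y-y\subseteq V$. Monotonicity is preserved. Only the build on $A\cup(Y-y)$ changes, and it yields a new tree that uses all of these features. So Assumption 3 is preserved too.

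A procedure that omits this build on the original instance behaves identically on the modified one, and is wrong on one of them. Hence it makes at least $q2^p\ge KM/4$ builds.

(b) Let $F=\{g,h\}\cup A$, with $|A|=N-2$. Take four cases realizing all binary values of $(g,h)$. The features in $A$ are constant and rank last. The root ranks $g$ first, and is split exactly when $g\in V$. Its two children rank $h$ first, and are split exactly when $h\in V$ and $|V\cap A|\ge c$. All other nodes stop. There are three trees, and the slack is $c$.

Fix $H\subseteq A$ with $|H|=c$, and make the second child also stop when $V\cap A=H$. The criterion remains monotone, and the slack remains at most $c$. Only the build on $\{g,h\}\cup H$ changes, and it yields a new tree. As in (a), each of these sets must be built.

(c) The learner grows the tree of Section 3.2 to depth at most $d$, which is part of the input, and then reduces it. Consider a Hitting Set instance with a nonempty family of nonempty sets and bound $d$. This problem is NP-complete (Karp, 1972). Use one positive case at the zero vector and one negative case at the indicator vector of each set, with majority ties going to the negative class. We restrict the learner to training sets of this form.

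If no negative case reaches the leaf of the positive one, the tree is a chain whose at most $d$ features form a hitting set. Otherwise it reduces to a leaf. In both cases Assumptions 1 and 3 hold. A hitting set $V$ of size at most $d$ produces a chain, and $V=\emptyset$ produces the leaf.

So $M\ge2$ exactly for positive instances. An output-polynomial procedure would decide this when run for the time it is allowed for $M=1$. ■

For $c<N-2$, the modified instance in (b) shows that Lemma 6 and Theorem 7 of R19 do not follow from its two stated assumptions. On that instance **DTdistinct** deletes only $g$ and $h$, so it misses the tree of $\{g,h\}\cup H$.

## 7. Best Feature Subsets

Given an error estimator $\mathit{err}$, a subset $V$ is *$\delta$-acceptable* if $\mathit{err}(DT(V))$ exceeds the minimum over all subsets by at most $\delta$. It is *best* if this holds for $\delta=0$. We can evaluate each output of **DTreverse** and return the features of a tree with least error.

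**Corollary 15** *Under Assumptions 1–3, for every error estimator, a best feature subset can be found with at most $1+(4K+1)M$ builds and $M$ error evaluations, storing one tree.*

The exponent of $M$ cannot be lowered under the Strong Exponential Time Hypothesis (SETH; Impagliazzo and Paturi, 2001). SETH states that, for every $\varepsilon>0$, there is a $k$ for which $k$-SAT on $N$ variables has no algorithm running in time $O(2^{(1-\varepsilon)N})$.

**Proposition 16** *Assume SETH, and fix $\varepsilon\in(0,1)$, $\delta\in[0,1)$ and any quality measure. For reduced trees and misclassification error on a search set, no algorithm finds a $\delta$-acceptable subset in time $M^{1-\varepsilon}$ times a polynomial in the input size.*

**Proof** Take a $k$-CNF formula with $N$ variables and $m$ clauses. Let $v(z)$ be the number of clauses violated by $z\in\{0,1\}^N$. Expand
$$1-2v(z)=\sum_{J\subseteq F}w_J\prod_{j\in J}z_j .$$
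The coefficients are integers, and $\sum_J|w_J|\le1+2^{k+1}m$.

For each $J$, include $|w_J|$ training cases at the indicator vector of $J$, with class given by the sign of $w_J$. Add one case of each class at the zero vector. The search set is a single positive case at the zero vector.

Given $V$, set $z_j=1$ exactly when $j\notin V$. In the $V$-cell of the zero vector, the number of positive cases minus the number of negative ones is
$$\sum_{J\cap V=\emptyset}w_J=1-2v(z).$$
The tree predicts the label of this cell, as shown in the proof of Lemma 5. Its error is therefore 0 if $z$ satisfies the formula, and 1 otherwise. A $\delta$-acceptable subset decides satisfiability. Since $M\le2^N$, the claimed running time would contradict SETH. ■

## 8. Conclusions

With greedy splits, monotone stopping and reproducibility, the distinct decision trees can be listed with a delay of $O(K)$ builds and one tree in memory. The reason is that every tree other than $t(S)$ is obtained from its parent by deleting one feature, either from the features the parent uses or from the features that beat none of its nodes. The total number of builds is worst-case optimal, up to a constant, for deterministic build-based procedures. For reduced trees it can be exponentially smaller than that of **DTdistinct**. Reproducibility can be replaced by bounded slack, and featurewise criteria need only one build per tree. We leave open the exact exponent in the dependence on the slack, and the behavior of the procedures on benchmark data.
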